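# Normal approximation, rerandomization and covariate adjustment under network interference for strongly Rayleigh designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Network experiments are often stratified, paired or clustered, but the limit theory under approximate neighborhood interference is built for independent assignment. This paper develops the theory for strongly Rayleigh designs. The class includes stratified randomization with strata of any sizes, conditional Poisson assignment and determinantal designs, and the design need not be related to the network.

The main result is a Berry–Esseen bound for nonlinear statistics of a strongly Rayleigh vector. Suppose a statistic is a sum of terms that each depend on at most $k$ coordinates, changes by at most $L$ when one coordinate changes, and has standard deviation $\sigma$. Its Kolmogorov distance from normality is then at most $L\sqrt k/\sigma$, times a factor polylogarithmic in the number of coordinates and in the number and size of the terms. The order $L\sqrt k/\sigma$ cannot be improved, even under independence.

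We apply the bound to the Horvitz–Thompson and Hájek estimators, assuming bounded data, overlap, bounded and nondegenerate scaled covariances, and a fixed number of auxiliary variables. For unit-level designs, the estimators are jointly asymptotically normal if interference is $o(1/n)$ outside neighborhoods of size up to almost $n^{1/3}$. For neighborhoods of size $o(n^{1/4})$, we attain the optimal linear adjustment for assignment-dependent auxiliary variables and prove its duality with rerandomization. For neighborhoods of size up to almost $n^{1/6}$, we give conservative confidence regions.

## 1. Introduction

Experimenters commonly restrict the randomization, by fixing the number of treated units, forming strata or matching pairs. Without interference, the usual estimators are linear in the assignments, and their limit theory under such restrictions is well developed (Hájek, 1964; Li and Ding, 2017). That theory underlies the analysis of rerandomization, of regression adjustment, and of the duality between them (Morgan and Rubin, 2012; Lin, 2013; Li, Ding and Rubin, 2018; Li and Ding, 2020).

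With network interference, the estimators are nonlinear in the assignments. Aronow and Samii (2017) define effects through exposure mappings. Leung (2022) and Gao and Ding (2025) develop inference under approximate neighborhood interference (ANI), which lets the influence of a treatment decay with distance. Zhang, Wei and Liu (2026) show that auxiliary variables depending on the assignment can be used for both rerandomization and adjustment once they are centered at their design-known effects. Their theory assumes independent assignment, while their application is a stratified experiment. They name stratified, clustered and covariate-adaptive designs as an open direction.

The obstacle is that two unrelated kinds of dependence act together. Interference links each unit strongly to its neighbors, and the design may link it weakly to every other unit. Dependency-graph arguments cover small strata but fail for large ones. Permutation arguments cover complete randomization. Barbour and Eagleson (1986) and Féray (2018) give general tools of this kind, and He and Tchetgen Tchetgen (2026) prove a central limit theorem for complete randomization combined with local interference. These arguments use the explicit form of the design. Yuan, Li and Li (2026) study rerandomization for the expected average treatment effect under interference.

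Many restricted designs share an algebraic property: they are strongly Rayleigh (Borcea, Brändén and Liggett, 2009). For such measures, Pemantle and Peres (2014) prove concentration of Lipschitz functions. Ghosh, Liggett and Pemantle (2017) and Michelen and Sahasrabudhe (2019) prove normal limits for linear statistics. Normal limits for nonlinear local statistics of point processes are known when correlations decay in the same geometry that defines locality (Błaszczyszyn, Yogeshwaran and Yukich, 2019). An experimental design has no reason to satisfy that condition. For independent coordinates, the closest result to ours is the zero-free region of Barvinok (2024).

This paper makes three contributions.

First, we prove cumulant bounds and a Berry–Esseen bound for sums of local functions of an arbitrary strongly Rayleigh vector. No symmetry or spatial mixing of the design is needed. The Berry–Esseen bound is optimal up to logarithmic factors.

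Second, for a fixed number of auxiliary variables and under the regularity conditions of Section 3.2, we derive the joint limit of the outcome and auxiliary estimators and the limit under rerandomization. The adjustment coefficient built for independent assignment can increase the variance under restricted designs. We replace it by one that attains the optimal linear adjustment under a further growth condition.

Third, under a stronger growth condition, we construct a covariance estimator that accounts for the design and is asymptotically conservative. Under independent assignment it reduces to the estimator of Gao and Ding (2025).

The network and the potential outcomes are fixed throughout. Section 2 defines the designs and estimands. Section 3 gives the normal approximation, Section 4 treats rerandomization, adjustment and inference, and Section 5 discusses limitations. The appendices contain the proofs.

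## 2. Framework and notation

Units $1,\ldots,n$ are connected by a known undirected network. Let $\mathcal N(i,r)$ be the set of units within distance $r$ of unit $i$. For each assignment $d\in\{0,1\}^n$, unit $i$ has a potential outcome $Y_i(d)$ and a known auxiliary vector $G_i(d)$ of fixed dimension. Under the realized assignment $D$, write $Y_i=Y_i(D)$ and $G_i=G_i(D)$.

The experimenter draws and records a vector $U\in\{0,1\}^N$, and $D$ is a known function of $U$. We assume that $U$ is **strongly Rayleigh**, meaning that its generating polynomial is stable:
$$
\mathbb E\prod_{j=1}^N z_j^{U_j}\neq0\qquad\text{whenever } \operatorname{Im}z_j>0\text{ for all }j .
$$

**Example 1 (unit-level designs, $U=D$).** Independent assignment, complete randomization, conditional Poisson assignment and determinantal measures with symmetric kernels are strongly Rayleigh (Borcea, Brändén and Liggett, 2009). So are Sampford's method and the pivotal method with a fixed order (Brändén and Jonasson, 2012). The class is closed under independent products. It therefore contains matched pairs, stratified permuted blocks, and stratified randomization with arbitrary stratum sizes and treated fractions.

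**Example 2 (derived designs).** In cluster randomization, $U$ assigns the clusters by any design in Example 1. In a two-stage design with two saturation levels, $U$ also contains an independent complete randomization of each cluster at each level, so each $D_j$ depends on three coordinates of $U$. In Efron's (1971) biased coin design within strata, $U$ consists of two independent bits per arrival.

Let $T_i$ be a known function of $D$ with values in a fixed finite set $\mathcal T$. Define
$$
\pi_i(t)=\mathbb P(T_i=t),\qquad \mu_i(t)=\mathbb E(Y_i\mid T_i=t),\qquad \mu(t)=\frac1n\sum_{i=1}^n\mu_i(t).
$$
For a fixed $F\times|\mathcal T|$ contrast matrix $Q$, let $\tau_i=Q\mu_i$ and $\tau=Q\mu$. Probabilities refer to the design above, before any rerandomization. If the exposure mapping is misspecified, $\tau$ depends on that design.

The Horvitz–Thompson and Hájek estimators are $\hat\tau_*=Q\hat\mu_*$ for $*\in\{\mathrm{HT},\mathrm{Haj}\}$, where
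$$
\hat\mu_{\rm HT}(t)=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{T_i=t\}Y_i}{\pi_i(t)},\qquad
\hat\mu_{\rm Haj}(t)=\frac{\hat\mu_{\rm HT}(t)}{n^{-1}\sum_i\mathbf 1\{T_i=t\}/\pi_i(t)} .
$$
Applying the same definitions to each coordinate of $G_i$ gives vectors $\tau_G$ and $\hat\tau_{*,G}$ in $\mathbb R^p$. The target $\tau_G$ is known from the design.

## 3. Normal approximation

### 3.1 A Berry–Esseen bound for local statistics

Let $\kappa_m$ denote the $m$th cumulant and $\Phi$ the standard normal distribution function.

**Theorem 1.** *Let $U\in\{0,1\}^N$ be strongly Rayleigh. Let $H=\sum_{i=1}^nH_i$, where each $H_i:\{0,1\}^N\to\mathbb R$ depends on at most $k$ coordinates. Suppose that changing one coordinate changes $H$ by at most $L>0$. Put*
$$
\ell=\log\Big(3+n+N+L^{-1}\sum_i\|H_i\|_\infty\Big),\qquad \Lambda=L\,(k+\ell)^{1/2}\ell^{3/2}.
$$
*There is a universal constant $C$ with the following properties.*

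*(a) For all $m\ge2$, $|\kappa_m\{H(U)\}|\le C\,m!\,NL^2(C\Lambda)^{m-2}$. Moreover, $\mathbb Ee^{sH(U)}\ne0$ for complex $s$ with $|s|<1/(C\Lambda)$.*

*(b) If $\sigma^2=\operatorname{Var}H(U)>0$, then*
$$
\sup_x\Big|\mathbb P\Big\{\frac{H(U)-\mathbb EH(U)}{\sigma}\le x\Big\}-\Phi(x)\Big|\le C\,\frac{L\,(k+\ell)^{1/2}\,\ell^{5/2}}{\sigma}.\tag{1}
$$

To interpret the bound, let $U=D$ and let $H$ be a coordinate of $n\hat\tau_{\rm HT}$. Assume bounded outcomes, overlap and $\sigma^2\gtrsim n$. If outcomes and exposures depend on neighborhoods of size at most $\Delta$, then $k\le\Delta$ and we may take $L\asymp\Delta$. The error is then $O(\Delta^{3/2}n^{-1/2})$ up to logarithms, uniformly over all strongly Rayleigh designs. For the direct effect, $L=O(1)$ whenever the total absolute effect of each treatment on other units is uniformly bounded. Normality then holds for neighborhoods of any size $o(n/\log^5n)$.

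The proof reveals the coordinates in random order and bounds the influence of one coordinate on each conditional cumulant. These bounds hold under every real exponential tilt of the design. Stability supplies a crude bound under complex tilts. Interpolating between the two controls the summed second-order influences, which closes an induction on the number of unrevealed coordinates.

Several ingredients have precedents. Random-order conditioning is a standard localization scheme (Chen and Eldan, 2022). Alimohammadi et al. (2021) derive influence bounds from zero-free regions. Friz, Gatheral and Radoičić (2022) give martingale recursions for cumulants. The induction uses the classical method of majorants.

**Proposition 1.** *There is $c>0$ such that, for all sufficiently large $n$ and $k$, some statistic as in Theorem 1 has independent coordinates, $L=1$, $\sigma\asymp(nk)^{1/2}$ and $\ell\asymp\log(nk)$, and the left side of (1) is at least $cL\sqrt k/\sigma$.*

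**Remark 1.** Negative association cannot replace the strong Rayleigh property. Condition $N$ fair coins on $|\sum_jU_j-N/2|\le\sqrt N$. The resulting measure is exchangeable with an ultra-log-concave total, and hence negatively associated (Pemantle, 2000, Theorem 2.7). The statistic $\sum_jU_j$ has $k=L=1$ and $\sigma\asymp\sqrt N$, but its limit is a truncated normal.

### 3.2 Regularity conditions and joint asymptotic normality

For each unit, choose a nonempty set $S_i\subseteq\{1,\ldots,N\}$ of coordinates that nearly determine its data. Define
$$
k_n=\max_i|S_i|,\qquad \Delta_n=\max_j|\{i:j\in S_i\}|,\qquad
\theta_n=\max_i\min_{\bar O_i}\mathbb E\|O_i-\bar O_i\|_\infty .
$$
Here $O_i$ stacks $\mathbf 1\{T_i=t\}(1,Y_i,G_i^\top)$ over $t\in\mathcal T$, and $\bar O_i$ ranges over functions of $U_{S_i}$.

For a unit-level design, take $S_i=\mathcal N(i,r_n)$ with $r_n$ at least the radius of the exposure mapping. Then $k_n$ and $\Delta_n$ both equal the largest neighborhood size. The ANI coefficient $\theta_{n,r}$ of Zhang, Wei and Liu (2026) bounds the expected change in $Y_i$ and in $G_i$ when assignments outside $\mathcal N(i,r)$ are taken from an independent copy of $D$. Averaging over that copy shows that $\theta_n\le2\theta_{n,r_n}$.

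For cluster and two-stage designs, let $S_i$ contain the coordinates that determine $D$ on $\mathcal N(i,r_n)$. For the biased coin design, $k_n$ and $\Delta_n$ exceed the largest neighborhood size by a factor $O(\log n)$, and the bound on $\theta_n$ increases by $O(n^{-2})$; see Appendix B.5.

Define the scores
$$
Z_{{\rm HT},i}(t)=\frac{\mathbf 1\{T_i=t\}Y_i}{\pi_i(t)}-\mu(t),\qquad
Z_{{\rm Haj},i}(t)=\frac{\mathbf 1\{T_i=t\}\{Y_i-\mu(t)\}}{\pi_i(t)},
$$
and their analogues for $G_i$. Let $\Sigma_*$ be the covariance of $n^{-1/2}$ times the sum of all these scores, stacked into one vector. Applying $Q$ gives contrast scores $Z^\tau_{*,i}\in\mathbb R^F$ and $Z^G_{*,i}\in\mathbb R^p$, whose sums have mean zero. Write
$$
V_*=\operatorname{Cov}\Big\{n^{-1/2}\sum_i\begin{pmatrix}Z^\tau_{*,i}\\Z^G_{*,i}\end{pmatrix}\Big\}
=\begin{pmatrix}V_{*,\tau\tau}&V_{*,\tau G}\\V_{*,G\tau}&V_{*,GG}\end{pmatrix}.
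$$

**Assumption 1 (overlap and boundedness).** The $\pi_i(t)$ are bounded away from zero, and $|Y_i(d)|$ and $\|G_i(d)\|_\infty$ are bounded, uniformly in $n$, $i$, $t$ and $d$.

**Assumption 2 (locality).** $n\theta_n\to0$ and $\Delta_n^2(k_n+\log n)\log^5n=o(n)$.

**Assumption 3 (covariance).** $\Sigma_*=O(1)$, and the smallest eigenvalue of $V_*$ is bounded away from zero.

For a unit-level design, Assumption 2 allows neighborhoods of size $o(n^{1/3}/\log^{5/3}n)$ at a radius where interference is $o(n^{-1})$. For independent assignment, Zhang, Wei and Liu (2026) require a root mean square neighborhood size of $o(n^{1/4})$ at a radius where interference is $o(n^{-3/2})$. Our exponents are less demanding, but we control the largest neighborhood and they control an average.

**Theorem 2.** *If $U$ is strongly Rayleigh and Assumptions 1–3 hold, then*
$$
V_*^{-1/2}\sqrt n\begin{pmatrix}\hat\tau_*-\tau\\ \hat\tau_{*,G}-\tau_G\end{pmatrix}\rightsquigarrow\mathcal N(0,I_{F+p}).
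$$

## 4. Rerandomization and covariate adjustment

### 4.1 Optimal adjustment and its duality with rerandomization

Following Zhang, Wei and Liu (2026), rerandomization redraws $U$ until
$$
M_*=n(\hat\tau_{*,G}-\tau_G)^\top V_{*,GG}^{-1}(\hat\tau_{*,G}-\tau_G)\le a,
$$
and adjustment uses $\hat\tau_*(B)=\hat\tau_*-B(\hat\tau_{*,G}-\tau_G)$. The coefficient $V_{*,\tau G}V_{*,GG}^{-1}$ minimizes the asymptotic covariance, and the minimum is
$$
V^v_*=V_{*,\tau\tau}-V_{*,\tau G}V_{*,GG}^{-1}V_{*,G\tau}.
$$
They estimate the coefficient by a network heteroskedasticity-and-autocorrelation-consistent (HAC) formula. That formula omits the covariance which a restricted design creates between distant units.

**Example 3.** Take an empty network, $T_i=D_i$, and complete randomization of half the units. Let $(Y_i,G_i)$ be unaffected by treatment and take each value in $\{0,2\}^2$ equally often. For the Horvitz–Thompson estimator of the direct effect, $V_{\tau\tau}\to4$, $V_{GG}\to4$ and $V_{\tau G}=0$. The HAC coefficient converges to $\sum_iY_iG_i/\sum_iG_i^2=1/2$. Using it raises the asymptotic variance from $4$ to $5$.

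The auxiliary scores are known functions of the assignment. Hence $V_{*,GG}$ is known, and so is
$$
\gamma_{*,i}=\mathbb E\Big(\sum_{j=1}^nZ^G_{*,j}\ \Big|\ U_{S_i}\Big).
$$
This vector captures the dependence between unit $i$ and the auxiliary estimator, whether it arises from the network or from the design. Let $\hat Z^\tau_{*,i}$ be $Z^\tau_{*,i}$ with $\mu$ replaced by $\hat\mu_*$, and define
$$
\hat V_{*,\tau G}=\frac1n\sum_{i=1}^n\hat Z^\tau_{*,i}\gamma_{*,i}^\top,\qquad \hat B_*=\hat V_{*,\tau G}V_{*,GG}^{-1}.
$$

Let $\varepsilon\sim\mathcal N(0,I_F)$. Independently, let $\zeta_{p,a}$ be a standard normal vector in $\mathbb R^p$ conditioned on having squared norm at most $a$. We write $\dot\sim$ when the bounded Lipschitz distance between two sequences of laws tends to zero.

**Theorem 3.** *Suppose that $U$ is strongly Rayleigh, Assumptions 1–3 hold, and $a>0$ is fixed. Then*
$$
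\{\sqrt n(\hat\tau_*-\tau)\mid M_*\le a\}\ \dot\sim\ (V_*^v)^{1/2}\varepsilon+V_{*,\tau G}V_{*,GG}^{-1/2}\zeta_{p,a}.
$$
*If also $k_n\Delta_n=o(n^{1/2})$, then $\hat V_{*,\tau G}=V_{*,\tau G}+o_{\mathbb P}(1)$, and*
$$
\sqrt n\{\hat\tau_*(\hat B_*)-\tau\}\ \dot\sim\ (V_*^v)^{1/2}\varepsilon,
$$
*both unconditionally and conditionally on $M_*\le a$.*

Neither procedure increases the asymptotic covariance of the underlying design. Letting $a\downarrow0$ in the first limit gives the second. The duality that Zhang, Wei and Liu (2026) prove for independent assignment therefore holds for every strongly Rayleigh design under these conditions.

### 4.2 Inference

Let $p_i(x)=\mathbb P(U_{S_i}=x)$. For configurations $x$ and $y$ of positive probability, define
$$
R_{ij}(x,y)=\frac{\mathbb P(U_{S_i}=x,\ U_{S_j}=y)}{p_i(x)p_j(y)} .
$$
Choose a nonrandom symmetric $n\times n$ kernel $K$. Let $K^-\succeq0$ be its negative spectral part, so that $K+K^-\succeq0$. Define
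$$
c_i(x)=\sum_j|1-K_{ij}|\sum_yp_j(y)\{1-2R_{ij}(x,y)\}_+,
$$
$$
\omega_{ij}=1-\frac{1-K_{ij}}{\max\{R_{ij}(U_{S_i},U_{S_j}),1/2\}}+K^-_{ij}+\mathbf 1\{i=j\}\,c_i(U_{S_i}).
$$
The covariance estimators are
$$
\hat V_{*,\tau\tau}=\frac1n\sum_{i,j}\omega_{ij}\hat Z^\tau_{*,i}(\hat Z^\tau_{*,j})^\top,\qquad
\hat V^v_*=\hat V_{*,\tau\tau}-\hat B_*V_{*,GG}\hat B_*^\top .
$$

The ratio $R_{ij}$ recovers the covariance induced by the design. The term $c_i$ covers configurations that rarely or never occur together, using Young's inequality as in Aronow and Samii (2017). The term $K^-$ is the correction of Gao and Ding (2025). Under independent assignment with the distance-band kernel of bandwidth $2r_n$, we have $\omega=K+K^-$, which is their kernel. Put
$$
b_n=k_n\Delta_n\log n+\max_i\sum_j(|K_{ij}|+|K^-_{ij}|).
$$

**Theorem 4.** *Suppose that $U$ is strongly Rayleigh, Assumptions 1–3 hold, and $k_n\Delta_nb_n^2=o(n)$. There are deterministic matrices $\mathcal B_n\succeq0$ such that*
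$$
\hat V_{*,\tau\tau}=V_{*,\tau\tau}+\mathcal B_n+o_{\mathbb P}(1).
$$
*With or without rerandomization at a fixed threshold, the region*
$$
\big\{\vartheta:\ n\{\hat\tau_*(\hat B_*)-\vartheta\}^\top(\hat V_*^v)^{-1}\{\hat\tau_*(\hat B_*)-\vartheta\}\le\chi^2_{F,1-\alpha}\big\}
$$
*has asymptotic coverage at least $1-\alpha$. If $K\succeq0$ and $K_{ij}=1$ whenever $\min_{x,y}R_{ij}(x,y)<1/2$, then*
$$
\mathcal B_n=\frac1n\sum_{i,j}K_{ij}(\tau_i-\tau)(\tau_j-\tau)^\top+o(1).
$$

In the last case, the estimator is consistent under constant unit-level effects, so the region reflects the full gain from the design. For unit-level stratified randomization, $R_{ij}$ can fall below $1/2$ only in two situations: $S_i$ and $S_j$ overlap, or both meet a stratum that has an arm with fewer than $3k_n^2$ units (Appendix B.5). Large strata therefore require no enlargement of the kernel.

## 5. Discussion

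Stability of the generating polynomial can take the place of independent assignment in the fixed-dimensional theory of network experiments. It gives a normal approximation that is optimal up to logarithms. With estimators that account for the design, it also gives optimal linear adjustment and valid inference.

The results have four limitations. First, we do not cover minimization, the Gram–Schmidt walk, or multi-arm randomization in large strata. Second, the auxiliary dimension is fixed, so the Lasso theory of Zhang, Wei and Liu (2026) is not extended. Third, $\mathcal B_n$ can be large for a general kernel. The variance bounds of Harshaw, Middleton and Sävje (2026) and Park and Wager (2026) suggest ways to reduce it. Fourth, we treat the design quantities $\gamma_{*,i}$, $R_{ij}$ and $c_i$ as known. Computing them may be costly for large neighborhoods, and we report no numerical study.

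## Appendix A. Proof of Theorem 1

For a law $\nu$ on $\{0,1\}^N$, write $p_j=\nu(U_j=1)$ and $v_j=p_j(1-p_j)$. Call $j$ *free* if $v_j>0$. Let $\nu^{j,b}$ be the law given $U_j=b$, and let $\nu_h(u)\propto\nu(u)e^{h^\top u}$ be the tilt by $h$. We use four known results.

* **(F1)** Marginalizing, conditioning on the value of a coordinate, and tilting by real $h$ preserve the strong Rayleigh property (Borcea, Brändén and Liggett, 2009).
* **(F2)** The homogenization of a stable polynomial with nonnegative coefficients is stable (Borcea, Brändén and Liggett, 2009, Theorem 4.5). By rotating all variables, the generating polynomial of a strongly Rayleigh law is therefore nonzero whenever $1,z_1,\ldots,z_N$ lie in a common open half-plane whose boundary passes through the origin.
* **(F3)** If $\nu$ is strongly Rayleigh and $j$ is free, then $\nu^{j,0}$ and $\nu^{j,1}$ can be coupled to differ in at most one coordinate besides $j$. This is the stochastic covering property (Pemantle and Peres, 2014). It implies $\sum_l|\operatorname{Cov}_\nu(U_j,U_l)|\le2v_j$.
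* **(F4)** Let $X$ take values in $\{0,\ldots,J\}$ with $J\ge2$. Suppose its probability generating function has no zero within distance $\epsilon\in(0,1)$ of $1$. Then the Kolmogorov distance between standardized $X$ and $\mathcal N(0,1)$ is at most $C\log J/\{\epsilon\operatorname{sd}(X)\}$ (Michelen and Sahasrabudhe, 2019, Theorem 1.2).

Rescale $H$ so that $L=1$. Then $\sum_i\|H_i\|_\infty\le e^\ell$. Set
$$
\rho=\{\ell/(k+\ell)\}^{1/2},\qquad \lambda=\ell/\rho=\{\ell(k+\ell)\}^{1/2},
$$
so that $\rho\le1$ and $k\rho^2\le\ell$. In this appendix, $C$ denotes universal constants that do not depend on the constant $C_0$ introduced below.

### A.1 Complex tilts

**Lemma 1.** *Let $\nu$ be strongly Rayleigh, and let $h\in\mathbb C^N$ satisfy $\max_j|\operatorname{Im}h_j|\le\rho$. Then the normalized complex measure $\nu_h$ is well defined. If $g$ depends on at most $q$ coordinates, then $|\mathbb E_{\nu_h}g|\le e^{q\rho^2}\|g\|_\infty$.*

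*Proof.* Put $z_j=e^{h_j}$. The normalizing constant is the generating polynomial at $z$, which is nonzero by (F2).

For a free $j$, write this polynomial as $P_0+z_jP_1$. Both $P_0$ and $P_1$ are nonzero at $z$, by (F1) and (F2). Also by (F2), $P_0+xP_1\ne0$ whenever $x\ne0$ and $|\arg x|<\pi-\rho$. Hence $|\arg(P_1/P_0)|\le\rho$, and $y=z_jP_1/P_0$ satisfies $|\arg y|\le2\rho$. It follows that
$$
|\nu_h(U_j=0)|+|\nu_h(U_j=1)|=\frac{1+|y|}{|1+y|}\le\frac1{\cos\rho}\le e^{\rho^2}.
$$
If $j$ is not free, this sum is $1$. Since $\nu_h=\sum_b\nu_h(U_j=b)\,(\nu^{j,b})_h$, induction on $q$ finishes the proof. ∎

### A.2 Revealing the coordinates

Let $\Gamma_\nu(s)=\log\mathbb E_\nu e^{sH}$, regarded as a power series at $s=0$. For a free $j$, let $\delta_j=\Gamma_{\nu^{j,1}}-\Gamma_{\nu^{j,0}}$, and define
$$
\psi_j=\log(1-p_j+p_je^{\delta_j})-p_j\delta_j,\qquad
r_j=\frac{e^{\delta_j}-1}{1-p_j+p_je^{\delta_j}},
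$$
$$
\eta_j=p_j(e^{\delta_j}-1)+(1-p_j)(1-e^{-\delta_j}).
$$
Set $\psi_j=0$ if $j$ is not free. In both cases,
$$
\psi_j(\nu)=\Gamma_\nu-p_j\Gamma_{\nu^{j,1}}-(1-p_j)\Gamma_{\nu^{j,0}},\tag{2}
$$
where terms of weight zero are omitted. Each cumulant of $H$ is bounded over all laws. By (2), each coefficient of $\psi_j(\nu)$ is therefore continuous in $\nu$.

For a set $J$, write $\Psi_J(\nu)=\sum_{l\in J}\psi_l(\nu)$. Let $W$ contain all free coordinates of $\nu$. Draw $U\sim\nu$ and an independent uniform ordering of $W$. Let $J_u$ consist of the last $u$ elements of $W$, and let $\nu_{[u]}$ be the law given the coordinates outside $J_u$.

Given $J_u$ and the revealed values, the next coordinate to be revealed is uniform on $J_u$. Applying (2) at each step and telescoping gives
$$
\Gamma_\nu(s)=s\,\mathbb E_\nu H+\sum_{u=1}^{|W|}\frac1u\,\mathbb E\,\Psi_{J_u}(\nu_{[u]}).\tag{3}
$$

Write $[s^m]f$ for the $m$th coefficient of a series, and $f\ll g$ if $|[s^m]f|\le[s^m]g$ for all $m$. For $x>0$, define
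$$
f_x=\sum_{m\ge1}\frac{x^{m-1}}{m^2}s^m,\qquad g_x=\sum_{m\ge2}\frac{x^{m-2}}{m^2}s^m .
$$
Summing over positive integers $a$ and $b$, we have
$$
\sum_{a+b=m}\frac1{a^2b^2}=\frac1{m^2}\sum_{a+b=m}\Big(\frac1a+\frac1b\Big)^2\le\frac8{m^2}.\tag{4}
$$
Hence $f_x^2\ll8g_x\ll8f_x/x$, and $f_x^q\ll8(8/x)^{q-2}g_x$ for $q\ge2$.

As functions of $\delta_j$, the quantities $\psi_j$, $r_j$ and $\eta_j$ are analytic and bounded on $|\delta_j|\le1/2$, uniformly in $p_j\in[0,1]$. Their $q$th Taylor coefficients are thus at most $C2^q$ in absolute value. All three vanish at zero, and $\psi_j$ and $\eta_j-\delta_j$ have no linear term. Consequently, if $x\ge96$ and $\delta_j\ll3f_x$, then
$$
\psi_j\ll Cg_x,\qquad \eta_j-\delta_j\ll Cg_x,\qquad \eta_j\ll Cf_x,\qquad r_j\ll Cf_x.\tag{5}
$$

Let $\mathcal M_w$ be the set of strongly Rayleigh laws on $\{0,1\}^N$ with at most $w$ free coordinates. It is closed under conditioning and real tilting. For a constant $C_0\ge96$, put
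$$
\Lambda_w=C_0\lambda\sum_{u=1}^w\frac1u .
$$
We will prove the following statement for every $w\ge1$.

> **P($w$):** $\delta_j\ll3f_{\Lambda_w}$ for every $\nu\in\mathcal M_w$ and every free $j$.

### A.3 The effect of one conditioning

**Lemma 2.** *Assume P($w$). Let $\nu\in\mathcal M_w$, let $J$ be a set of coordinates, let $j\notin J$ be free, and let $b\in\{0,1\}$. Then, for $m\ge2$,*
$$
\big|[s^m]\{\Psi_J(\nu^{j,b})-\Psi_J(\nu)\}\big|\le C\lambda\,\Lambda_w^{m-2}/m .
$$

The point of the lemma is that the bound does not depend on $|J|$.

*Proof.* Put $x=\Lambda_w$. Evaluate all quantities at $\nu_h$, and let $\partial_l=\partial/\partial h_l$. Real tilting does not change the free coordinates, so (5) holds for every real $h$.

*Step 1: the gradient of $r_j$.* We have
$$
r_j=\frac{\mathbb E_{(\nu^{j,1})_h}e^{sH}-\mathbb E_{(\nu^{j,0})_h}e^{sH}}{\mathbb E_{\nu_h}e^{sH}} .
$$
By Lemma 1, the coefficient $r_{j,a}(h)=[s^a]r_j$ extends analytically to $\max_l|\operatorname{Im}h_l|\le\rho$.

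The power $H^a$ is a sum of functions of at most $ak$ coordinates, whose supremum norms total at most $e^{a\ell}$. Lemma 1 bounds its expectation by $e^{2a\ell}$ in modulus under each of the three complex measures. For $|s|\le e^{-2\ell}/3$, each of the three generating functions is therefore within $e^{1/3}-1<0.4$ of $1$, and $|r_j|\le2$. Cauchy's estimate gives
$$
|r_{j,a}(h)|\le2(3e^{2\ell})^a\le e^{4a\ell}.
$$

Fix a real $h$ and a sign vector $\epsilon\in\{-1,1\}^N$, and let $\phi(t)=r_{j,a}(h+t\epsilon)$. On the strip $|\operatorname{Im}t|\le\rho$, we have $|\phi|\le e^{4a\ell}$. On the real line, (5) gives $|\phi|\le A$, where $A=Cx^{a-1}/a^2\ge1$. Hadamard's three-lines theorem yields
$$
|\phi(t)|\le A\exp(4a\ell\,|\operatorname{Im}t|/\rho).
$$
Thus $|\phi|\le eA$ on $|t|\le1/(4a\lambda)$, and $|\phi'(0)|\le4ea\lambda A$. Choosing $\epsilon$ to match the signs of the partial derivatives gives
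$$
\sum_l|\partial_lr_{j,a}|\le C\lambda x^{a-1}/a .\tag{6}
$$

*Step 2: the Hessian of $\Gamma$.* Direct differentiation gives $\partial_j\Gamma=v_jr_j$. Also $\partial_lv_j=(1-2p_j)\operatorname{Cov}(U_j,U_l)$, so $\sum_l|\partial_lv_j|\le2v_j$ by (F3). Combining this with (5) and (6),
$$
\sum_l\big|[s^a]\,\partial_l\partial_j\Gamma\big|\le Cv_j\lambda x^{a-1}/a,\qquad a\ge1.\tag{7}
$$

*Step 3: the derivative of $\Psi_J$.* For a free $l$, put
$$
q_l=p_l+\partial_l\Gamma=\frac{p_le^{\delta_l}}{1-p_l+p_le^{\delta_l}}.
$$
Then
$$
\psi_l=p_l\log\frac{p_l}{q_l}+(1-p_l)\log\frac{1-p_l}{1-q_l}.
$$
The partial derivative of this expression in $p_l$ is $-\delta_l$. Its partial derivative in $q_l$ is $(q_l-p_l)/\{q_l(1-q_l)\}=\eta_l$. Summing over the free $l\in J$,
$$
\partial_j\Psi_J=\sum_l\eta_l\,\partial_l\partial_j\Gamma+\sum_l(\eta_l-\delta_l)\operatorname{Cov}(U_j,U_l).
$$
By (5), (7) and (F3), the $m$th coefficient is at most
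$$
Cv_j\lambda x^{m-2}\sum_{a+a'=m}\frac1{a\,a'^2}+\frac{Cv_jx^{m-2}}{m^2}\le\frac{Cv_j\lambda x^{m-2}}m
$$
in absolute value. The last inequality uses $1/a\le m/a^2$ and (4).

Finally, hold the other tilts at zero and move $h_j$ from $0$ to $+\infty$ if $b=1$, or to $-\infty$ if $b=0$. The law moves from $\nu$ to $\nu^{j,b}$. Since $v_j=\partial_jp_j$, the integral of $v_j$ over this half-line is at most $1$. Continuity of the coefficients of $\Psi_J$ completes the proof. ∎

### A.4 The induction

**Lemma 3.** *If $C_0$ is a sufficiently large universal constant, then P($w$) holds for all $w\ge1$.*

*Proof.* For $w=1$, both conditional laws are point masses, and $\delta_j\ll s$.

Let $w\ge2$, and assume P($w'$) for all $w'<w$. Since $\Lambda_w$ increases with $w$, it suffices to consider $\nu$ with exactly $w$ free coordinates. Fix a free $j$, and let $W$ consist of the other $w-1$ free coordinates.

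Couple $U^1\sim\nu^{j,1}$ and $U^0\sim\nu^{j,0}$ as in (F3). Apply (3) to both laws, using one ordering of $W$ that is independent of the coupling. This gives
$$
\delta_j=s\,\mathbb E\{H(U^1)-H(U^0)\}+\sum_{u=1}^{w-1}\frac1u\,\mathbb E\{\Psi_{J_u}(\nu^1_{[u]})-\Psi_{J_u}(\nu^0_{[u]})\},
$$
where $\nu^b_{[u]}$ is $\nu$ conditioned to agree with $U^b$ outside $J_u$. The coefficient of $s$ is at most $2$ in absolute value, because $\Psi$ has no linear term. Now fix $m\ge2$.

For $u\ge w-2$, both conditional laws lie in $\mathcal M_{w-1}$, and $\Psi_{J_u}/u$ is an average of terms $\psi_l$. By (5), these at most two values of $u$ contribute at most $C\Lambda_w^{m-2}/m^2$.

For $u\le w-3$, condition $\nu$ on those coordinates outside $J_u$ at which $U^1$ and $U^0$ agree. The resulting law lies in $\mathcal M_{u+2}$, and $u+2<w$. Each of $\nu^1_{[u]}$ and $\nu^0_{[u]}$ is obtained from it by conditioning on at most two more coordinates outside $J_u$. By Lemma 2, the $m$th coefficient of the difference is at most $C\lambda\Lambda_{u+2}^{m-2}/m$.

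Since $1/u\le4/(u+3)=4(\Lambda_{u+3}-\Lambda_{u+2})/(C_0\lambda)$,
$$
\sum_{u=1}^{w-3}\frac{\Lambda_{u+2}^{m-2}}u\le\frac4{C_0\lambda}\int_0^{\Lambda_w}x^{m-2}\,dx=\frac{4\Lambda_w^{m-1}}{C_0\lambda(m-1)} .
$$
Adding the two contributions and using $\Lambda_w\ge C_0$, we obtain
$$
|[s^m]\delta_j|\le\frac C{C_0}\cdot\frac{\Lambda_w^{m-1}}{m^2}.
$$
This proves P($w$) when $C_0\ge\max(96,C/3)$. ∎

### A.5 Completion of the proof

Apply (3) to the law of $U$. Lemma 3 and (5) give
$$
\Gamma(s)-s\,\mathbb EH\ll CNg_{\Lambda_N}.
$$
Since $\Lambda_N\le C_0\lambda(1+\log N)\le2C_0\Lambda$, this is the cumulant bound in (a). The series $\Gamma$ converges on $|s|<1/\Lambda_N$. There $\mathbb Ee^{sH}=e^{\Gamma(s)}\neq0$, by the identity theorem. This proves (a), and we now absorb $C_0$ into $C$.

For (b), we may assume $\sigma\ge1$, since the bound is otherwise trivial. Let $H'=\sum_i\lfloor nH_i\rfloor/n$. Then $0\le H-H'\le1$, and $H'$ satisfies the hypotheses of (a) with $L=2$ and a comparable $\ell$. Its standard deviation $\sigma'$ satisfies $|\sigma'-\sigma|\le1/2$.

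The variable $X=nH'(U)-\min_u nH'(u)$ is a nonnegative integer, at most $2n(e^\ell+1)$, with standard deviation $n\sigma'$. By (a) and the substitution $z=e^{s/n}$, its generating function has no zero within $1/(Cn\Lambda)$ of $1$. Fact (F4) bounds the Kolmogorov distance for $H'$ by $C\ell\Lambda/\sigma'$.

The centered versions of $H$ and $H'$ differ by at most $1$. Passing from $H'$ to $H$ therefore adds at most $C/\sigma$, which proves (1). ∎

## Appendix B. Remaining proofs

In Sections B.2–B.4, we drop the subscript $*$ and write $k=k_n$ and $\Delta=\Delta_n$. Constants there may depend on the bounds in the assumptions, on $Q$ and on the fixed dimensions.

### B.1 Proof of Proposition 1

Divide $N=nk$ fair coins into $n$ blocks of size $k$. Let $H_i$ be the positive part of $\sum_j(U_j-1/2)$ over block $i$, so that $L=1$.

As $k\to\infty$, $2H_i/\sqrt k$ converges with all moments to the positive part of a standard normal, whose third central moment is positive. For large $k$, therefore, $\sigma\asymp(nk)^{1/2}$, and the standardized $H_i$ has third moment $\beta\ge c$ and a bounded fourth moment.

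Let $X$ be the standardized sum, let $\xi\sim\mathcal N(0,1)$, and put $f(x)=xe^{-x^2/2}$. Then $\mathbb Ef'''(\xi)=-3/(4\sqrt2)$. Replace the summands by normal variables one at a time, expanding $f$ to third order. This gives
$$
\mathbb Ef(X)-\mathbb Ef(\xi)=\frac{\beta}{6n^{3/2}}\sum_i\mathbb Ef'''(X_{(i)})+O(n^{-1}),
$$
where $X_{(i)}$ is the $i$th hybrid sum with summand $i$ removed.

The same replacement argument, to second order, gives $\mathbb Ef'''(X_{(i)})=\mathbb Ef'''(\xi)+O(n^{-1/2})$. Hence $|\mathbb Ef(X)-\mathbb Ef(\xi)|\ge cn^{-1/2}$ for large $n$, uniformly over large $k$. The left side is at most $\int|f'|$ times the Kolmogorov distance, and $n^{-1/2}\asymp\sqrt k/\sigma$. ∎

### B.2 Proof of Theorem 2

**Lemma 4.** *A strongly Rayleigh law and its conditional law given $U_S=x$ can be coupled to differ in at most $2|S|$ coordinates. Consequently, for all $i$ and $x$,*
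$$
\sum_j\sum_yp_j(y)\,|R_{ij}(x,y)-1|\le4k\Delta,\tag{8}
$$
*and, for any real functions $g_i$,*
$$
\operatorname{Var}\sum_ig_i(U_{S_i})\le4k\Delta\sum_i\mathbb Eg_i^2.\tag{9}
$$

*Proof.* The law $\nu$ is a mixture of $\nu^{j,0}$ and $\nu^{j,1}$. By (F3), it can be coupled with either one to differ in at most two coordinates. Condition on the elements of $S$ in turn and compose these couplings.

For $S=S_i$, the coupled vectors differ on at most $2k\Delta$ of the sets $S_j$. The left side of (8) is twice the sum over $j$ of the total variation distances between the two laws of $U_{S_j}$. This proves (8).

The variance in (9) equals
$$
\sum_{i,j}\sum_{x,y}p_i(x)p_j(y)\{R_{ij}(x,y)-1\}g_i(x)g_j(y).
$$
Apply $|g_ig_j|\le(g_i^2+g_j^2)/2$, symmetry and (8). ∎

Let $Z_i$ stack $Z^\tau_i$ and $Z^G_i$. It is an affine function of $O_i$ with bounded coefficients. By clipping, we may take the minimizers $\bar O_i$ to be uniformly bounded on the whole cube. Substituting them gives bounded functions $\bar Z_i$ of $U_{S_i}$ such that
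$$
\mathbb E\|Z_i-\bar Z_i\|\le C\theta_n,\qquad
\mathbb E\Big\|n^{-1/2}\sum_i(Z_i-\bar Z_i)\Big\|^2\le Cn\theta_n\to0.\tag{10}
$$

For a fixed unit vector $e$, put $H_i=e^\top V^{-1/2}\bar Z_i$. By (F1), we may discard the coordinates outside $\bigcup_iS_i$, leaving at most $nk$. Theorem 1 applies with $L=C\Delta$, $\ell=O(\log n)$ and $\sigma^2=n\{1+o(1)\}$. Its bound tends to zero by Assumption 2. By (10) and the Cramér–Wold device,
$$
V^{-1/2}n^{-1/2}\sum_iZ_i\rightsquigarrow\mathcal N(0,I).
$$
This is the claim for the Horvitz–Thompson estimator.

For the Hájek estimator, $\sqrt n\{\hat\mu(t)-\mu(t)\}$ equals $n^{-1/2}\sum_iZ_{{\rm Haj},i}(t)$ divided by the Hájek denominator. The numerator is $O_{\mathbb P}(1)$ by Assumption 3. The denominator has mean $1$, and localization and (9) bound its variance by $C(k\Delta/n+\theta_n)\to0$. The same argument applies to $G_i$. The linearization error is therefore $o_{\mathbb P}(1)$. For both estimators, we also obtain $\hat\mu-\mu=O_{\mathbb P}(n^{-1/2})$. ∎

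### B.3 Proof of Theorem 3

It suffices to work along subsequences on which $V$ converges, and any such limit is positive definite. In the normal limit of Theorem 2, the projection residual has covariance $\lim V^v$ and is independent of the auxiliary error. The acceptance region has positive limiting probability and a null boundary. The first claim follows, as in Li, Ding and Rubin (2018).

For consistency, consider one coordinate of each score. Since $\sum_jZ_j^G$ has mean zero, (9) gives
$$
\sum_i\mathbb E\gamma_i^2=\operatorname{Cov}\Big(\sum_i\gamma_i,\sum_jZ^G_j\Big)\le\Big(4k\Delta\sum_i\mathbb E\gamma_i^2\Big)^{1/2}(Cn)^{1/2}.
$$
Thus $n^{-1}\sum_i\mathbb E\gamma_i^2\le Ck\Delta$. By the Cauchy–Schwarz inequality, replacing $\hat Z_i^\tau$ by $\bar Z^\tau_i$ changes $\hat V_{\tau G}$ by
$$
O_{\mathbb P}\{(n^{-1/2}+\theta_n^{1/2})(k\Delta)^{1/2}\}=o_{\mathbb P}(1).
$$

Because $\bar Z_i^\tau$ is a function of $U_{S_i}$, the resulting statistic has expectation
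$$
\frac1n\operatorname{Cov}\Big(\sum_i\bar Z_i^\tau,\sum_jZ_j^G\Big)=V_{\tau G}+o(1),
$$
where the equality uses (10). By (9), its variance is at most $C(k\Delta)^2/n\to0$.

Hence $\hat B-V_{\tau G}V_{GG}^{-1}=o_{\mathbb P}(1)$. This also holds conditionally, because the acceptance probability has a positive limit. The scaled error of the adjusted estimator thus equals the projection residual up to $o_{\mathbb P}(1)$. ∎

### B.4 Proof of Theorem 4

*Row sums.* Let $\varrho=\max_i\sum_j|\omega_{ij}|$. We first show that $\mathbb E\varrho^2\le Cb_n^2$. By (8), $c_i\le4k\Delta+\sum_j|K_{ij}|$. It therefore suffices to control
$$
A_i=\sum_ja_{ij},\qquad a_{ij}=\Big|1-\frac1{\max(R_{ij},1/2)}\Big|\in[0,1].
$$
Condition on $U_{S_i}=x$. Since $R_{ij}a_{ij}\le|R_{ij}-1|$, (8) bounds the conditional mean of $A_i$ by $4k\Delta$. By Lemma 4, conditioning further on $m$ of the vectors $U_{S_j}$ raises that mean by at most $2mk\Delta$.

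Expanding $A_i^m$ into products of $m$ terms $a_{ij}$ now gives
$$
\mathbb EA_i^{m+1}\le(4+2m)k\Delta\,\mathbb EA_i^m .
$$
Hence $\mathbb EA_i^m\le m!(4k\Delta)^m$. Taking $m=\lceil2+\log n\rceil$ yields $\mathbb E\max_iA_i^2\le C(k\Delta\log n)^2$, as required.

Replacing $\hat Z_i^\tau$ by $\bar Z_i^\tau$ therefore changes $\hat V_{\tau\tau}$ by $O_{\mathbb P}\{(n^{-1/2}+\theta_n)b_n\}=o_{\mathbb P}(1)$. Call the resulting matrix $\bar V$. For a fixed vector $e$, put $g_i=e^\top\bar Z_i^\tau$ and $m_i=\mathbb Eg_i$. Let
$$
X=n\,e^\top\bar Ve=\sum_{i,j}X_{ij},\qquad X_{ij}=\omega_{ij}g_ig_j .
$$

*Expectation.* Since $R/\max(R,1/2)=1-(1-2R)_+$,
$$
\begin{aligned}
\mathbb EX={}&\operatorname{Var}\sum_ig_i+\sum_{i,j}(K+K^-)_{ij}m_im_j+\sum_{i,j}K^-_{ij}\operatorname{Cov}(g_i,g_j)\\
&+\Big[\sum_i\mathbb E(c_ig_i^2)+\sum_{i,j}(1-K_{ij})\sum_{x,y}p_i(x)p_j(y)\{1-2R_{ij}(x,y)\}_+\,g_i(x)g_j(y)\Big].
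\end{aligned}
$$
The second and third terms are nonnegative because $K+K^-\succeq0$ and $K^-\succeq0$. The bracket is nonnegative by Young's inequality and the definition of $c_i$. Thus
$$
\mathcal B_n:=\mathbb E\bar V-\operatorname{Cov}\Big(n^{-1/2}\sum_i\bar Z_i^\tau\Big)\succeq0 .
$$
The subtracted covariance is $V_{\tau\tau}+o(1)$ by (10).

Under the additional conditions on $K$, the third term and the bracket vanish. Since $\mathbb E\bar Z_i^\tau=\tau_i-\tau+O(\theta_n)$ and $b_n\theta_n\to0$, the stated formula for $\mathcal B_n$ follows.

*Concentration.* The term $X_{ij}$ is a function of $U_{S_i\cup S_j}$. Let $\mathbb E_{ij}$ denote conditional expectation given this vector. The coupling in Lemma 4 changes at most $4k$ coordinates. It therefore affects at most $4k\Delta$ rows and $4k\Delta$ columns of the array $(X_{i'j'})$, so
$$
|\mathbb E_{ij}X-\mathbb EX|\le Ck\Delta(\mathbb E_{ij}\varrho+\mathbb E\varrho).
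$$
Using $\sum_{i,j}|X_{ij}|\le Cn\varrho$, we obtain
$$
\operatorname{Var}X=\sum_{i,j}\mathbb E\{X_{ij}(\mathbb E_{ij}X-\mathbb EX)\}\le Cnk\Delta\,\mathbb E\varrho^2=o(n^2).
$$
This proves the expansion of $\hat V_{\tau\tau}$.

*Coverage.* The growth condition implies $k\Delta=o(n^{1/2})$. By Theorem 3, $\hat V^v=V^v+\mathcal B_n+o_{\mathbb P}(1)$. The eigenvalues of $V^v$ are bounded away from zero, so $\hat V^v\succeq\{1-o_{\mathbb P}(1)\}V^v$. The same holds conditionally on acceptance. The normal limit in Theorem 3 now gives the coverage claim. ∎

### B.5 Two claims about particular designs

*Biased coin.* Fix the arrival order and a bias $q>1/2$. Each arrival has a fair bit, used when its stratum is balanced, and a Bernoulli($q$) bit, which otherwise decides whether to move toward balance.

Consider arrival $t$ in a stratum. Restart the rule from zero imbalance at an even time $t_0<t$, using the same bits. The restarted absolute imbalance has the same parity as the true one and never exceeds it. The two processes therefore agree once the true imbalance is zero.

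Suppose the true imbalance has no zero in $[t_0,t-1]$, and let $u<t_0$ be its last zero. Then at most half of the $t-2-u$ steps from time $u+1$ to time $t-1$ moved toward balance. Hoeffding's inequality, summed over $u$, bounds the probability of this event by $Ce^{-c(t-t_0)}$.

Take $t-t_0$ to be a large multiple of $\log n$, or $t_0=0$ for early arrivals. Each assignment is then a function of the last $O(\log n)$ bits in its stratum, except with probability $n^{-3}$. A union bound over $\mathcal N(i,r_n)$ gives the claim in Section 3.2.

*Large strata.* Suppose that $S_i$ and $S_j$ are disjoint, and that every stratum meeting both has at least $3k_n^2$ units in each arm. Reveal the assignments in $S_j$ one at a time. Conditioning on $U_{S_i}$ multiplies each successive hypergeometric probability by at least
$$
1-\frac{k_n}{3k_n^2-k_n}\ge1-\frac1{2k_n}.
$$
There are at most $k_n$ factors, so $R_{ij}\ge1/2$.
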